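# A Short Proof of Vanishing Relative Error for Normal Tail Probabilities of Convex Sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many error probabilities in statistics have the form

$$\theta=\int_A\phi_p(x)\,dx,\tag{1}$$

where $\phi_p$ is the standard normal density on $R^p$ and $A$ is a convex set at a large distance $r$ from the origin. Importance sampling estimates $\theta$ by drawing from another density and reweighting. A good sampling density keeps the coefficient of variation small as $r$ grows.

Iyengar [3], extending a univariate method of [8], proposed a density that is exponential in the direction of the nearest point of $A$ and normal in the other directions. His report has no numbered theorem. We take its main result to be the three conclusions drawn from its equation (30):

- the coefficient of variation tends to zero for cones, and for sets invariant under a certain stretching;
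- Mills' ratio for a convex set satisfies an upper bound (his Proposition 1);
- $\theta$ has an asymptotic expansion.

The first conclusion is asserted there without proof, and no remainder estimate is given for the third.

We prove all three by shrinking $A$ toward its nearest point and changing variables once. The argument needs no division into cases. It covers every closed convex set that has interior points and excludes the origin, with explicit bounds depending only on $p$ and $r$. We also give short proofs of the report's results on optimal normal sampling densities.

The printed statements need some corrections, each justified below.

1. The sampling density must be confined to the region of integration. Otherwise the first conclusion fails even for a quadrant. The confined density has a normalizing constant, and we do not claim that it is always easy to compute. We also determine exactly when the unconfined density succeeds.
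2. "Decreases to zero" must in general mean convergence. Monotonicity holds for the invariant sets.
3. The exponential bound in [3, Proposition 1] belongs to $\theta$ and not to Mills' ratio.
4. The exponents in [3, (12), (13), (30)] need the square of the threshold, and the rate $2/a^2$ in [3, (14)] should be $5/a^4$.

Related estimators have been analyzed under assumptions on the boundary of $A$: see [1] for linear constraints, [6] for cross sections obeying a power law, and [5], [7] for smooth boundaries. Those papers use the local structure of the boundary, and they address questions of implementation that we leave aside. We know of no earlier proof of the multivariate convergence claim of [3] itself. The closest antecedent of our method is in [4], where comparison with a cone bounds the mean of a linear function under an exponential density on a convex body. Our inequality (11) carries that idea to higher moments and a normal weight, using a dilation familiar from convex geometry.

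Section 2 fixes notation and Section 3 states the univariate results. Section 4 gives the main theorem and its proof, which uses nothing from Sections 3 or 5. The remaining proofs are in Section 5.

## 2 Notation and Preliminaries

For an unbiased estimator based on one observation, put

$$cv^2(\hat\theta)=\frac{var(\hat\theta)}{\theta^2}.\tag{2}$$

Let $\phi$ and $\Phi$ be the univariate standard normal density and distribution function. Mills' ratio $M(x)=\Phi(-x)/\phi(x)$ satisfies the classical bounds of [2],

$$\frac{x}{1+x^2}<M(x)<\frac1x\qquad(x>0),\tag{3}$$

which we need only for Theorem 1. Write $(p)_k=p(p+1)\cdots(p+k-1)$, with $(p)_0=1$.

Throughout, $A$ is closed and convex, has interior points, and excludes the origin. Nothing is lost by requiring closedness and interior points, because the boundary of a convex set is null. A nonsingular covariance matrix reduces to the identity by a linear map.

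Let $a$ be the point of $A$ nearest the origin, let $r=|a|$, and define $M(A;I)=\theta/\phi_p(a)$ as in [3]. Rotate so that $a=(r,0,\ldots,0)$. For $x\in A$, the function $|a+\lambda(x-a)|^2$ on $0\le\lambda\le1$ is least at $0$, so $x_1\ge r$. Hence, with $T_a=diag(r,1,\ldots,1)$, the set

$$D=T_a(A-a)=\{(t,y)\in R\times R^{p-1}:(r+t/r,\,y)\in A\}\tag{4}$$

is convex, contains $0$, and lies in $\{t\ge0\}$. On that half space, $g(t,y)=e^{-t}\phi_{p-1}(y)$ is a probability density; when $p=1$, omit $y$ and put $\phi_0=1$. Substituting $x=(r+t/r,y)$ in (1) gives

$$\theta=\frac{\phi(r)}{r}\int_De^{-t^2/(2r^2)}g(t,y)\,dt\,dy.\tag{5}$$

Finally, Taylor's theorem gives, for $u>0$ and $n\ge1$,

$$0<(-1)^n\Big(e^{-u}-\sum_{k=0}^{n-1}\frac{(-u)^k}{k!}\Big)<\frac{u^n}{n!}.\tag{6}$$

## 3 The Univariate Case

Let $A=[a,\infty)$ with $a>0$, and let $\hat\theta_{\mu,\sigma}$ be the estimator obtained by sampling from $N(\mu,\sigma^2)$. The following theorem contains [3, (9)–(11)].

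**Theorem 1.** *Among these estimators with $\sigma=1$, the variance has a unique minimizer $\mu_1$. It satisfies $2\mu_1M(a+\mu_1)=1$ and $a<\mu_1<\sqrt{a^2+1}$. When $\sigma$ is also free, the unique minimizer is*

$$\mu^*=\frac{a+\sqrt{a^2+2}}2,\qquad\sigma^*=\frac1{\sqrt2}.\tag{7}$$

*As $a\to\infty$,*

$$cv^2(\hat\theta_{a,1})\sim a\sqrt{\frac\pi2},\qquad\frac{var(\hat\theta_{\mu_1,1})}{var(\hat\theta_{a,1})}\to1,\qquad\frac{var(\hat\theta_{\mu^*,\sigma^*})}{var(\hat\theta_{a,1})}\to\frac1{\sqrt2}.\tag{8}$$

The argument in [3] first locates the minimizers, and it omits the calculation behind (7). In the appendix we obtain (8) without locating them, and then find both by one use of Jensen's inequality.

By (8), no normal sampling density keeps the relative error bounded. An exponential density does better. If $T$ is standard exponential, (5) shows that $\hat\theta=a^{-1}\phi(a)e^{-T^2/(2a^2)}$ is unbiased. We show in the appendix that its coefficient of variation is strictly decreasing in $a$, and that

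$$cv^2(\hat\theta)=\frac{M(a/\sqrt2)}{\sqrt2\,aM(a)^2}-1\sim\frac5{a^4}\qquad(a\to\infty).\tag{9}$$

## 4 The Multivariate Case

Let $q=\int_Dg$, so that $0<q\le1$. Draw $(T,Y)$ from the density $g/q$ on $D$. By (5), an unbiased estimator of $\theta$ is

$$\hat\theta=\frac{q\phi(r)}{r}\,e^{-U},\qquad U=\frac{T^2}{2r^2}.\tag{10}$$

To see that $e^{-U}$ is nearly constant, we bound the moments $m_k=E(T^k)$ independently of $A$. They are finite, since $m_k\le k!/q$.

Let $0<\lambda<1$. Then $\lambda D\subset D$, because $D$ is convex and contains $0$. Also

$$g(\lambda t,\lambda y)\ge e^{(1-\lambda)t}g(t,y)\ge\big(1+(1-\lambda)t\big)g(t,y).$$

Therefore

$$m_k\ge\frac1q\int_{\lambda D}t^kg(t,y)\,dt\,dy=\frac{\lambda^{p+k}}q\int_Dt^kg(\lambda t,\lambda y)\,dt\,dy\ge\lambda^{p+k}\big(m_k+(1-\lambda)m_{k+1}\big).$$

Subtract $\lambda^{p+k}m_k$, divide by $1-\lambda$, and let $\lambda\uparrow1$. This gives $m_{k+1}\le(p+k)m_k$, and so

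$$m_k\le(p)_k.\tag{11}$$

The main result follows at once.

**Theorem 2.** *Let $A\subset R^p$ be a closed convex set with interior points, at distance $r>0$ from the origin. The estimator (10), whose sampling density is confined to $D$, satisfies*

$$cv^2(\hat\theta)\le\frac{(p)_4}{4r^4}\,e^{p(p+1)/r^2}.\tag{12}$$

*Thus, for fixed $p$, its coefficient of variation tends to zero as $r\to\infty$, uniformly in $A$. Moreover,*

$$\theta<q\,\frac{e^{-r^2/2}}{\sqrt{2\pi}\,r}\le\frac{e^{-r^2/2}}{\sqrt{2\pi}\,r},\qquad\text{so that}\qquad M(A;I)<\frac{(2\pi)^{(p-1)/2}}r,\tag{13}$$

*and for every $n\ge1$,*

$$\theta=\frac{q\phi(r)}r\left[\sum_{k=0}^{n-1}\frac{(-1)^km_{2k}}{k!\,(2r^2)^k}+(-1)^nR_n\right],\qquad0<R_n<\frac{(p)_{2n}}{n!\,(2r^2)^n}.\tag{14}$$

*Proof.* We have
$$var(e^{-U})\le E(1-e^{-U})^2\le E(U^2)=\frac{m_4}{4r^4},$$
while Jensen's inequality gives $E(e^{-U})\ge e^{-m_2/(2r^2)}$. With (11), these give (12). Since $U>0$ almost surely, $E(e^{-U})<1$, which gives (13). For (14), put $u=U$ in (6), take expectations, and use (11). ∎

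The exponential bound in (13) cannot hold for Mills' ratio itself, since $M(a)\sim1/a$ when $p=1$.

The same moments identify the leading term of $cv^2$. We show in the appendix that, for $r\ge1$,

$$cv^2(\hat\theta)=\frac{var(T^2)}{4r^4}+O(r^{-6}),\tag{15}$$

with a constant depending only on $p$. Two examples illustrate this for the kinds of set considered in [3].

**Example 1:** Suppose that $T_a(A-a)=A-a$ and $r>1$. Each nonempty section $\{t:(t,y)\in D\}$ is a closed interval in $[0,\infty)$ that is mapped onto itself by multiplication by $r$. It is therefore $\{0\}$ or $[0,\infty)$. Up to a null set, then, $D=[0,\infty)\times B$ for some $B$, and $q=\int_B\phi_{p-1}$. Thus $T$ is standard exponential, and $cv^2(\hat\theta)$ is the strictly decreasing function (9), evaluated at $r$. The series in (14) becomes the familiar $1-r^{-2}+3r^{-4}-\cdots$.

**Example 2:** Let $p\ge2$ and $A-a=\{(s,sb):s\ge0,\ b\in B\}$, where $B\subset R^{p-1}$ is a fixed compact convex set with interior points. By dominated convergence, as $r\to\infty$,

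$$r^{p-1}q\,m_k=\int_0^\infty t^{p+k-1}e^{-t}\int_B\phi_{p-1}(tb/r)\,db\,dt\to\phi_{p-1}(0)\,vol(B)\,\Gamma(p+k).$$

Dividing by the case $k=0$ gives $m_k\to(p)_k$, so the constants in (11) are best possible. By (15),
$$cv^2(\hat\theta)\sim\frac{p(p+1)(2p+3)}{2r^4}.$$

In particular, as $c\to\infty$, the quadrant $[c,\infty)\times[0,\infty)$ has $cv^2\sim5/c^4$. Its more distant translate $[c,\infty)^2$ has $cv^2\sim21/(4c^4)$, which is larger. So $cv^2$ need not be monotone in the distance, even among translates of one cone.

It remains to consider the unconfined density. Draw $(T',Y')$ from $g$ on the whole half space, and let
$$\tilde\theta=\frac{\phi(r)}r\,e^{-T'^2/(2r^2)}\,I\big((T',Y')\in D\big).$$
This estimator is unbiased and does not require $q$. Since $E(\tilde\theta^2)=E(\hat\theta^2)/q$,

$$1+cv^2(\tilde\theta)=\frac{1+cv^2(\hat\theta)}q.\tag{16}$$

By (12), for fixed $p$ and $r\to\infty$, we have $cv^2(\tilde\theta)\to0$ if and only if $q\to1$. Likewise, $cv^2(\tilde\theta)$ stays bounded if and only if $q$ stays away from zero.

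The quadrant $[r,\infty)\times[0,\infty)$ satisfies both of the conditions in [3], yet it has $q=1/2$, so that $cv^2(\tilde\theta)\to1$. In Example 2, $cv^2(\tilde\theta)$ grows like $r^{p-1}$. This is why the convergence claim of [3] has to be read as a statement about (10).

## 5 Appendix

**Proof of (8):** The second moment of $\hat\theta_{\mu,\sigma}$ is

$$S(\mu,\sigma)=\frac\sigma{\sqrt{2\pi}}\int_a^\infty\exp\Big(-x^2+\frac{(x-\mu)^2}{2\sigma^2}\Big)dx.\tag{17}$$

It is infinite if $\sigma^2<1/2$, so assume $\sigma^2\ge1/2$. Put $x=a+u$. For every $\mu$, the integrand is at least $e^{-x^2}\ge e^{-a^2-2au}(1-u^2)$. For $\mu=a$, it is at most $e^{-a^2-2au}$. With $C=e^{-a^2}/(2a\sqrt{2\pi})$, integration gives

$$\sigma C\Big(1-\frac1{2a^2}\Big)\le\inf_\mu S(\mu,\sigma)\le S(a,\sigma)\le\sigma C.$$

Hence $\inf_\mu S(\mu,1)\sim S(a,1)\sim C$ and $\inf_{\mu,\sigma}S(\mu,\sigma)\sim C/\sqrt2$. By (3), $C/\theta^2\sim a\sqrt{\pi/2}\to\infty$. The variances are therefore asymptotic to the second moments, which proves (8). The next proof shows that the infima are attained. ∎

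**Proof of (7) and of the claims about $\mu_1$:** Let $h_{\mu,\sigma}$ be the $N(\mu,\sigma^2)$ density. Fix $(\mu_0,\sigma_0)$ with $S(\mu_0,\sigma_0)<\infty$, and let $X$ have density proportional to $\phi^2/h_{\mu_0,\sigma_0}$ on $(a,\infty)$. Suppose that $E(X)=\mu_0$ and $var(X)=v<\infty$. By Jensen's inequality,

$$\log\frac{S(\mu,\sigma)}{S(\mu_0,\sigma_0)}=\log E\,\frac{h_{\mu_0,\sigma_0}(X)}{h_{\mu,\sigma}(X)}\ge\log\frac\sigma{\sigma_0}+\frac{v+(\mu-\mu_0)^2}{2\sigma^2}-\frac v{2\sigma_0^2}.\tag{18}$$

This is a form of the well-known log-convexity of the second moment over an exponential family.

Take $(\mu_0,\sigma_0)=(\mu^*,\sigma^*)$ from (7). Then $X-a$ is exponential with rate $2\mu^*$, so $E(X)=a+1/(2\mu^*)=\mu^*$ and $v=(2\mu^*)^{-2}<1/2$. With $s=2\sigma^2\ge1$, the right side of (18) is

$$\frac12\log s-v\Big(1-\frac1s\Big)+\frac{(\mu-\mu^*)^2}s.$$

Since $\log s\ge1-1/s$, this is positive unless $s=1$ and $\mu=\mu^*$. That proves (7).

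Now take $\sigma=\sigma_0=1$. Then $X$ has density proportional to $\phi(x+\mu_0)$ on $(a,\infty)$, with mean $1/M(a+\mu_0)-\mu_0$. The condition $E(X)=\mu_0$ becomes $2\mu_0M(a+\mu_0)=1$. By (3), the left side is less than $1$ at $\mu_0=a$. It exceeds $1$ at $\mu_0=\sqrt{a^2+1}$, where $x=a+\mu_0$ satisfies $x+1/x=2\mu_0$. So there is a root $\mu_1$ strictly between these values. For $\mu_0=\mu_1$, the right side of (18) is $(\mu-\mu_1)^2/2$, so $\mu_1$ is the unique minimizer. ∎

**Proof of (15):** By (6), $|e^{-U}-1+U|\le U^2/2$. The standard deviations of $e^{-U}$ and $U$ therefore differ by at most $\frac12\sqrt{E(U^4)}=\sqrt{m_8}/(8r^4)$. Also $var(U)=var(T^2)/(4r^4)$ and $e^{-m_2/(2r^2)}\le E(e^{-U})\le1$. Since (11) bounds all these moments of $T$ in terms of $p$, (15) follows. ∎

**Proof of (9):** By (5), $E(e^{-T^2/(2a^2)})=aM(a)$. Replacing $a$ by $a/\sqrt2$ gives the second moment, and hence the equality in (9). The rate follows from (15), since $var(T^2)=24-4=20$.

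For monotonicity, let $L(s)=\log E(e^{-sT^2})$, which is strictly convex for $s>0$. At $s=1/(2a^2)$, we have $\log(1+cv^2)=L(2s)-2L(s)$. Its derivative in $s$ is $2\big(L'(2s)-L'(s)\big)>0$, so $cv^2$ is strictly decreasing in $a$. ∎

## References

[1] Botev, Z. I. (2016) The Normal Law Under Linear Restrictions: Simulation and Estimation via Minimax Tilting. arXiv:1603.04166.

[2] Gordon, R. D. (1941) Values of Mills' Ratio of Area to Bounding Ordinate and of the Normal Probability Integral for Large Values of the Argument. *Ann. Math. Statist.* **12**, 364–366.

[3] Iyengar, S. (1991) Importance Sampling for Tail Probabilities. Stanford University Department of Statistics Tech. Report 440.

[4] Kalai, A. T. and Vempala, S. (2006) Simulated Annealing for Convex Optimization. *Math. Oper. Res.* **31**, 253–266.

[5] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026) Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

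[6] Nagaraj, K., Xu, J., Pasupathy, R. and Ghosh, S. (2016) Efficient Estimation in the Tails of Gaussian Copulas. arXiv:1607.01375.

[7] Wang, Q., Katsevich, A. and Tong, S. (2026) Geometry-Informed Importance Sampling for Rare Events. arXiv:2610.27442.

[8] Wessell, A., Hall, E. and Wise, G. (1988) Some Comments on Importance Sampling. *Proc. 22nd Conference on Information Sciences and Systems.* (As cited in [3].)

---

**Key words:** Importance sampling, convex sets, Mills' ratio, vanishing relative error.

**Abstract:** One dilation inequality proves the multivariate results of Iyengar's report on normal tail probabilities, in corrected form. When his sampling density is confined to the region and normalized there, the squared coefficient of variation is $O(r^{-4})$ in each fixed dimension. This holds uniformly over closed convex sets with interior points at distance $r\to\infty$ from the origin. The same argument gives a bound for Mills' ratio and an expansion with explicit remainder. Without confinement, the relative error vanishes exactly when the probability of sampling inside the region tends to one.
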